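# On the Optimal Recovery of the Joint Distribution of Volatilities from High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realized joint Laplace transform estimates the Laplace transform of the joint empirical distribution of two volatilities. We ask how accurately this distribution itself can be recovered, in Wasserstein distance, from $n$ returns on a fixed time interval. We first show that the best rate obtainable from the transform is $1/\log n$. We then show that the minimax rate over all estimators is exactly $n^{-1/4}(\log n)^{-1/2}$. It is attained by using the staggered increments of the transform in their time order. This rate is faster than the optimal rate $n^{-1/4}$ for the volatility path, and no empirical distribution of blockwise spot estimates with a deterministic block length attains it. The upper bound allows leverage, jumps, stochastic correlation and degenerate volatility dynamics. Finally, the logarithmic gain disappears for three or more assets, where the minimax rate is $n^{-1/4}$.

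## 1. Introduction

High-frequency prices carry information on the whole distribution of latent volatility. Todorov and Tauchen (2012) showed that averages of cosines of returns estimate the Laplace transform of this distribution at rate $n^{-1/2}$. Two ways of estimating the distribution itself followed. Li, Todorov and Tauchen (2013) take the empirical distribution of blockwise spot estimates, an approach extended to noisy prices by Christensen, Thyrsgaard and Veliyev (2019). Li, Todorov and Tauchen (2016) invert the realized Laplace transform.

Several assets have been considered only recently. Let $c_t=((\sigma_t^X)^2,(\sigma_t^Y)^2)$ be the spot variances of two prices $X$ and $Y$, and put

$$\mu=\int_0^1\delta_{c_t}\,dt,\qquad L(u,v)=\int e^{-ux-vy}\,\mu(dx,dy).$$

Feng, Jiang, Liu and Meng (2025) estimate $L$ by pairing each increment of $X$ with the *next* increment of $Y$, which removes the price correlation. They mention recovery of the joint distribution as a use of the transform, but do not study it. Christensen, Liu, Liu and Potiron (2026) estimate the distribution function and the copula of $\mu$ from blockwise spot estimates. Their error bounds are inherited from the spot estimates and are at best of order $n^{-1/4+\iota}$, $\iota>0$.

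We ask how well $\mu$ can be recovered, and how much of that accuracy the transform retains. The loss is the Wasserstein distance

$$\mathcal W(\mu,\mu')=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(\mu-\mu').$$

An optimal estimate of the path $c$ gives an error of order $n^{-1/4}$. We know of no better upper bound in the literature, and of no lower bound. Our results are as follows.

| Assets | Estimators | Best worst-case risk |
|---|---|---|
| $2$ | functions of the realized joint Laplace transforms | $\asymp 1/\log n$ |
| $2$ | empirical distributions of blockwise estimates | $\gtrsim n^{-1/4}(\log n)^{-1/4}$ |
| $2$ | all | $\asymp n^{-1/4}(\log n)^{-1/2}$ |
| $\ge3$ | all | $\asymp n^{-1/4}$ |

Thus the joint distribution of two volatilities is strictly easier to estimate than their path, while that of three is not. The reason is the recurrence of planar Brownian motion.

Several of our tools come from earlier work. Local characteristic functions are used by Jacod and Todorov (2014), and matching the window to the volatility of volatility goes back to Foster and Nelson (1996). Bounding a transport cost by the $L^2$ norm of a flow is familiar from optimal matching (Ambrosio, Stra and Trevisan, 2019; Bobkov and Ledoux, 2021). Related arguments treat the long-time convergence of observed occupation measures (Huesmann, Mattesini and Trevisan, 2022; Divol et al., 2024). There the target is a fixed smooth law, whereas ours is random, latent and typically singular.

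For the transform we use moment matching with Chebyshev polynomials, as in Kong and Valiant (2017), applied to permutation mixtures in the sense of Han and Niles-Weed (2024). Logarithmic rates are known in related deconvolution problems; see van Es and Spreij (2009) for stationary volatility densities and Rigollet and Weed (2019) for regression with unordered responses.

Section 2 gives the model and the estimators. Section 3 states the results for two assets, and Section 4 treats more assets. Section 5 concludes, and the proofs are in the Appendix.

## 2. Setup

Fix $K\ge4$, $\alpha\in(0,1/4]$ and an integer $q\ge4$. On a filtered probability space carrying a standard $q$-dimensional $(\mathcal F_t)$-Brownian motion $B$, let

$$Z_t=Z_0+\int_0^t\sigma_s^Z\,dW_s^Z+A_t^Z,\qquad W_t^Z=\int_0^t\langle e_s^Z,dB_s\rangle,\qquad Z=X,Y.$$

Here $\sigma^Z>0$ and the unit vectors $e^Z$ are progressively measurable, and the adapted process $A^Z$ collects drift and jumps. The price correlation is $\rho_t=\langle e_t^X,e_t^Y\rangle$. We write $|\cdot|$ for Euclidean and Frobenius norms.

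**Assumption 1.** For $Z=X,Y$ and $0\le s<t\le1$,

$$\mathbb E|A_t^Z-A_s^Z|\le K(t-s)^{3/4+\alpha},\qquad \mathbb E|e_t^Z-e_s^Z|^2\le K(t-s)^{2\alpha}.$$

For suitable $K$ and $\alpha$, the first bound holds if the drift is bounded and the spot Lévy measures $F_t$ of the price satisfy $\int|x|^rF_t(dx)\le C$ for some $r\in[1,4/3)$.

**Assumption 2.** The process $c$ takes values in $[1/K,K]^2$. There is an adapted $2\times q$ matrix process $\gamma$ with $|\gamma|\le K$ such that

$$\mathbb E|c_t-c_s-\gamma_s(B_t-B_s)|\le K(t-s)^{1/2+\alpha},\qquad 0\le s<t\le1.$$

For suitable constants, this inequality holds for Itô semimartingales with bounded drift, a bounded diffusion coefficient that is Hölder continuous in $L^2$, and $\int|x|^rF_t(dx)\le C$ for some $r\in[1,2)$. There is no rank condition on $\gamma$, so one-factor, pure-jump and deterministic volatilities are included. Unlike Feng et al. (2025), we impose uniform bounds and some regularity of $\rho$, and we do not cover volatility jumps of activity exactly two.

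Let $\mathcal P$ be the class of models satisfying both assumptions. We observe $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$ for $1\le i\le n$. The statistics of Feng et al. (2025) are

$$V_n=\frac2n\sum_{i=1}^{\lfloor n/2\rfloor}\xi_{2i-1}^n,\qquad U_n=\frac1n\sum_{i=1}^{n-1}\xi_i^n,\qquad \xi_i^n(u,v)=\cos\big(\sqrt{2un}\,\Delta_i^nX+\sqrt{2vn}\,\Delta_{i+1}^nY\big).$$

Our estimator uses the summands of $V_n$ and has three steps. Throughout, $n$ is large.

**Step 1: local transforms.** Put

$$k=\lfloor\sqrt n/2\rfloor,\qquad h=2k/n,\qquad \tau=(2k)^{-1/2},$$

so that $\tau\asymp\sqrt h\asymp n^{-1/4}$. Block $j$ is the interval $[(j-1)h,jh]$. With $\Lambda(p)=\operatorname{artanh}(\min\{p^+,e^{-1/(2K)}\})$, define

$$V_{n,j}=\frac1k\sum_{i=(j-1)k+1}^{jk}\xi_{2i-1}^n,\qquad y_j=\frac1\tau\big(\Lambda(V_{n,j}(1,0)),\,\Lambda(V_{n,j}(0,1))\big).$$

The vector $y_j$ estimates $\ell_t=g(c_t)/\tau$, where $g(x)=\operatorname{artanh}(e^{-x})$ acts on each coordinate. To return to the original scale, let $\Psi(x)$ be obtained by projecting each coordinate of $\tau x$ onto $g([1/K,K])$ and applying $g^{-1}$. Then $\Psi(\ell_t)=c_t$ and $\operatorname{Lip}(\Psi)\le C\tau$.

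**Step 2: directions and bandwidths.** Let $M$ be the largest power of $16$ not exceeding $n^{\alpha/30}$, and let $Q=M^4$. A *window* consists of the blocks $j_0+1,\dots,j_0+M$, where $j_0\ge2Q$ is a multiple of $M$ and $(j_0+M)h\le1$. From the blocks preceding the window, compute

$$\hat a=\frac32\Big(\frac1Q\sum_{i=1}^Q D_iD_i^\top-2I\Big),\qquad D_i=y_{j_0-2Q+2i}-y_{j_0-2Q+2i-1}.$$

Write $\hat a=O\operatorname{diag}(\lambda_1,\lambda_2)O^\top$, with $O$ orthogonal and chosen measurably. For $r=1,2$, let $m_r$ be the largest power of two not exceeding

$$\max\big\{1,\min\{M^{3/4},(\lambda_r^+)^{-1/2}\}\big\}.$$

**Step 3: averaging and smoothing.** For each $r$, divide $[0,M)$ into *cells* of length $m_r$. If $t$ lies in the cell $[b,b+m_r)$, let $z_t^r$ be the mean of the $r$th coordinates of $O^\top y_{j_0+j}$ over $b<j\le b+m_r$. Form the Gaussian mixture

$$\nu[y]=\frac1M\int_0^M N\big(Oz_t,\;O\operatorname{diag}(1/m_1,1/m_2)O^\top\big)\,dt. \tag{1}$$

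The estimator $\hat\mu_n$ is the average, over all windows, of the images of $\nu[y]$ under $\Psi$.

## 3. Asymptotic results

We begin with estimators that see only the transforms, at all arguments.

**Theorem 1.** *With the infimum taken over all estimators that are measurable functions of $\{U_n(u,v),V_n(u,v):u,v\ge0\}$,*

$$\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\,\mathcal W(\tilde\mu,\mu)\asymp\frac1{\log n}.$$

*Either transform alone suffices for the upper bound.*

Hence no regularized inversion has a polynomial rate over $\mathcal P$. The loss comes from summing the staggered pairs, which discards their order. Keeping the order gives our main result.

**Theorem 2.** *There is a constant $C=C(K,\alpha,q)$ such that*

$$\sup_{\mathcal P}\mathbb E\,\mathcal W(\hat\mu_n,\mu)\le\frac{C}{n^{1/4}\sqrt{\log n}}.$$

This cannot be improved even when the law of the model is known. Let $\mathbb P_*\in\mathcal P$ be the model with $A^Z=0$ and $c_t^Z=2+\tanh(w_t^Z)$, where all the $w^Z$ and $W^Z$ are independent standard Brownian motions.

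**Theorem 3.** *There is $\kappa>0$ such that, for all large $n$ and every estimator $\tilde\mu$,*

$$\mathbb P_*\Big(\mathcal W(\tilde\mu,\mu)\ge\frac{\kappa}{n^{1/4}\sqrt{\log n}}\Big)\ge\kappa.$$

*In the same model, every estimator $\tilde c$ of the path satisfies $\mathbb E_*\int_0^1|\tilde c_t-c_t|\,dt\ge\kappa n^{-1/4}$.*

**Remark 1.** The intuition is as follows. Each block places its mass with an error of order $\tau$. A square of side $\tau$ that a planar Brownian path visits is typically visited in about $\log n$ blocks. The distribution does not record which block supplied which mass, so these errors average out to $\tau/\sqrt{\log n}$. When $\gamma$ is degenerate, this averaging fails in the directions in which $c$ does not move. Step 2 detects these directions and uses longer cells there.

**Remark 2.** Staggering has a second use here. It makes the two local errors asymptotically uncorrelated, whatever $\rho$ is, and the function $\operatorname{artanh}$ gives them unit variance. The noise in $y_j$ is then asymptotically rotation invariant, which permits the change of axes in Step 2.

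Next we consider the existing plug-in approach. Call $\tilde\mu=\sum_{j\le J}\pi_j\delta_{\tilde c_j}$ *blockwise of length* $l\le n$ if $J\le2n/l$, the weights $\pi_j$ are deterministic, and each $\tilde c_j$ is a function of the returns at $l$ fixed times. This covers the joint distribution estimator of Christensen et al. (2026).

**Proposition 1.** *There is $\kappa>0$ such that every blockwise estimator, of any deterministic length, satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal W(\tilde\mu,\mu)\ge\kappa(n\log n)^{-1/4}$.*

**Remark 3.** The distance from independence $\mathcal W(\mu,\mu^X\otimes\mu^Y)$, where $\mu^X$ and $\mu^Y$ are the marginals, is a $3$-Lipschitz function of $\mu$. The upper bound of Theorem 2 therefore also holds for its plug-in estimator.

## 4. More than two assets

For $d$ assets, define $\mu$, $\mathbb P_*$ and the class $\mathcal P_d$ in the same way, with $K,q\ge2d$.

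**Theorem 4.** *For every $d\ge3$,*

$$\inf_{\tilde\mu}\sup_{\mathcal P_d}\mathbb E\,\mathcal W(\tilde\mu,\mu)\asymp n^{-1/4}.$$

*The lower bound holds under $\mathbb P_*$, and a blockwise estimator attains the rate.*

## 5. Conclusion

The joint distribution of two volatilities has minimax rate $n^{-1/4}(\log n)^{-1/2}$. The staggered increments behind the realized joint Laplace transform suffice to attain it, although the transform itself supports only the rate $1/\log n$. The tuning constants of our estimator depend on $K$ and $\alpha$, and were chosen to keep the proof short; they are not meant for practical sample sizes. We have not treated exact constants, microstructure noise or asynchronous observations.

## 6. Appendix: proofs

Below, $C$ and $\kappa$ are positive constants that depend only on $K,\alpha,q,d$ and may change from one occurrence to the next. Besides textbook inequalities, we use two published results.

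**(S)** (Spitzer, 1964.) The expected area of the $\varepsilon$-neighbourhood of a planar Brownian path on $[0,1]$ is at most $C/\log(1/\varepsilon)$ for $0<\varepsilon<1$.

**(GZ)** (Götze and Zaitsev, 2009.) Independent, identically distributed centred vectors $\omega_1,\dots,\omega_N\in\mathbb R^p$ with identity covariance can be coupled with independent standard Gaussian vectors $\omega_i'$ so that

$$\mathbb E\max_{l\le N}\Big|\sum_{i\le l}(\omega_i-\omega_i')\Big|^4\le C_pN\,\mathbb E|\omega_1|^4.$$

Let $R$ be the remainder in Assumption 2. Since $c$ is bounded, $|c_t-c_s|\le|\gamma_s(B_t-B_s)|+\min\{|R|,C\}$. Hence

$$\mathbb E|c_t-c_s|\le C(t-s)^{1/2},\qquad \mathbb E|c_t-c_s|^2\le C(t-s)^{1/2+\alpha}. \tag{2}$$

Assumption 1 and the Itô isometry then give, for $t\ge0$ with $(i-2)/n\le t\le(i-1)/n$,

$$\sqrt n\,\mathbb E|\Delta_i^nZ-\sigma_t^Z\Delta_i^nW^Z|\le Cn^{-1/4-\alpha/2}. \tag{3}$$

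We first prove three lemmas. For a path $x$, write $\bar x_j=\int_{j-1}^jx_t\,dt$. Let $i(X)=2i-1$ and $i(Y)=2i$. For a starting time $s=j_0h$, with $j_0\ge0$ any integer, define

$$\beta_t=\frac{B_{s+th}-B_s}{\sqrt h},\qquad \Gamma_s=\frac{\sqrt h}\tau\operatorname{diag}(g'(c_s))\gamma_s,\qquad a_s=\Gamma_s\Gamma_s^\top,$$

$$\zeta_i^Z=\frac{\sqrt2}{1-e^{-2c_s^Z}}\Big\{\cos\big(\sqrt{2n}\,\sigma_s^Z\langle e_s^Z,\Delta_{i(Z)}^nB\rangle\big)-e^{-c_s^Z}\Big\},\qquad \chi_j=\frac1{\sqrt k}\sum_{i=(j_0+j-1)k+1}^{(j_0+j)k}\zeta_i.$$

Fix a constant $K'\ge1$ with $|\Gamma_s|\le K'$. Given $\mathcal F_s$, the vectors

$$\omega_i=\big(\sqrt{n/2}\,(\Delta_{2i-1}^nB+\Delta_{2i}^nB),\ \zeta_i^X,\ \zeta_i^Y\big),\qquad i>j_0k, \tag{4}$$

are i.i.d. and centred, with bounded fourth moments and identity covariance. Indeed, the cosine has variance $(1-e^{-2c_s^Z})^2/2$. The variables $\zeta_i^X$ and $\zeta_i^Y$ depend on different increments of $B$, and both are even functions of those increments.

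**Lemma 1.** *Let $N\ge1$ be an integer with $s+Nh\le1$. For $0\le t\le N$ and $1\le j\le N$, each of*

$$\mathbb E|\ell_{s+th}-\ell_s-\Gamma_s\beta_t|,\qquad \mathbb E|y_{j_0+j}-\ell_s-\Gamma_s\bar\beta_j-\chi_j|,\qquad \mathbb E|\Gamma_{s+(N-1)h}-\Gamma_s|$$

*is at most $CNn^{-\alpha/2}$.*

*Proof.* For $f=g$ or $f(x)=e^{-x}$, Taylor's formula, Assumption 2 and (2) give

$$\mathbb E\big|f(c_{s+th}^Z)-f(c_s^Z)-f'(c_s^Z)\sqrt h\,(\gamma_s\beta_t)^Z\big|\le C(Nh)^{1/2+\alpha}\le C\tau Nn^{-\alpha/2}. \tag{5}$$

This proves the first bound. Apply that bound at $s$ with $t=N-1$ and $t=N$, and at $s'=s+(N-1)h$ with $t=1$. We get

$$\mathbb E|(\Gamma_{s'}-\Gamma_s)(\beta_N-\beta_{N-1})|\le CNn^{-\alpha/2}.$$

The last factor is standard Gaussian and independent of $\mathcal F_{s'}$, so the third bound follows.

For the second bound, fix $Z$ and put $p=e^{-c_s^Z}$ and $t_i=(i(Z)-1)/n$. Let $\hat p$ be the corresponding local transform on block $j_0+j$. With sums over that block, $\hat p-p=R_1+R_2+R_3$, where

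$$R_2=\frac1k\sum_i\Big\{\cos\big(\sqrt{2n}\,\sigma_{t_i}^Z\Delta_{i(Z)}^nW^Z\big)-e^{-c_{t_i}^Z}\Big\},\qquad R_3=\frac1k\sum_ie^{-c_{t_i}^Z}-p.$$

We have $|R_1|\le2$, and $\mathbb E|R_1|\le C\tau n^{-\alpha/2}$ by (3).

Both $R_2$ and $R_2-\tau(1-p^2)\chi_j^Z$ are averages of $k$ martingale differences. The first set of differences is bounded. The second has second moments at most $C(Nh)^{2\alpha}$, by (2) and Assumption 1. Thus

$$\mathbb ER_2^2\le C\tau^2,\qquad \mathbb E|R_2-\tau(1-p^2)\chi_j^Z|\le C\tau(Nh)^\alpha.$$

By (2), $\mathbb ER_3^2\le C(Nh)^{1/2+\alpha}$. The Riemann sum $k^{-1}\sum_i(B_{t_i}-B_s)$ is within $Cn^{-1/2}$ of $\sqrt h\,\bar\beta_j$ in $L^1$. So (5) gives

$$\mathbb E|R_3+p\sqrt h\,(\gamma_s\bar\beta_j)^Z|\le C\tau Nn^{-\alpha/2}.$$

Finally, $p$ stays away from the truncation points of $\Lambda$, and therefore

$$\Big|\Lambda(\hat p)-\Lambda(p)-\frac{\hat p-p}{1-p^2}\Big|\le C(\hat p-p)^2.$$

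Divide by $\tau$ and use $g'(c_s^Z)=-p/(1-p^2)$. ∎

For a window starting at $s$, let $\epsilon_r$ be the projection of $\sqrt{\lambda_r^+}$ onto $[M^{-3/4},K']$, and put $\hat\Gamma=O\operatorname{diag}(\epsilon_1,\epsilon_2)O^\top$. These quantities are $\mathcal F_s$-measurable. By construction,

$$m_r\text{ divides }M,\qquad m_r\le M^{3/4},\qquad 1/2\le m_r\epsilon_r\le K'. \tag{6}$$

**Lemma 2.** *We have $\mathbb E|\hat\Gamma-a_s^{1/2}|\le CM^{-3/4}$.*

*Proof.* Apply Lemma 1 at $s'=s-2Qh$ with $N=2Q+1$, and put $\varepsilon=Qn^{-\alpha/2}\le1$. Then $D_i=D_i^0+r_i$, where $\mathbb E|r_i|\le C\varepsilon$ and

$$D_i^0=\Gamma_{s'}(\bar\beta_{2i}-\bar\beta_{2i-1})+\chi_{2i}-\chi_{2i-1}.$$

Given $\mathcal F_{s'}$, the $D_i^0$ are i.i.d. and centred, with bounded fourth moments. Their covariance is $\frac23a_{s'}+2I$, because $\bar\beta$ is odd and $\chi$ is even in the increments of $B$. Let $\hat a^0$ be $\hat a$ computed from the $D_i^0$. Then

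$$|\hat a-a_s|^{1/2}\le|\hat a^0-a_{s'}|^{1/2}+|a_{s'}-a_s|^{1/2}+C\sum_{i\le Q}\Big(\sqrt{|D_i^0||r_i|}+|r_i|\Big).$$

By the Cauchy–Schwarz inequality,

$$\mathbb E|\hat a-a_s|^{1/2}\le C(Q^{-1/4}+Q\sqrt\varepsilon)=C(M^{-1}+M^6n^{-\alpha/4})\le C/M.$$

Truncating the eigenvalues of $\hat a$ to $[0,K'^2]$ is the projection onto a convex set containing $a_s$, so it does not increase the error. For positive semidefinite matrices, $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ in operator norm. Raising the eigenvalues of the square root to at least $M^{-3/4}$ costs at most $CM^{-3/4}$. ∎

For fixed $O,m_1,m_2$, a path $x$ on $[0,M]$ and vectors $y_1,\dots,y_M$, define $\nu[y]$ by (1) with $j_0=0$, and put

$$\mathcal L(x,y)=\mathcal W\Big(\frac1M\int_0^M\delta_{x_t}\,dt,\ \nu[y]\Big).$$

This loss is invariant under a common shift of $x$ and $y$, and

$$|\mathcal L(x,y)-\mathcal L(x',y')|\le\frac1M\int_0^M|x_t-x_t'|\,dt+\frac2M\sum_{j\le M}|y_j-y_j'|. \tag{7}$$

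The next lemma produces the logarithmic gain.

**Lemma 3.** *Let $O=I$ and $M\ge16$, and let $m_r,\epsilon_r$ be constants satisfying (6). Let $x_t=(\epsilon_1w_t^1,\epsilon_2w_t^2)$ for a standard planar Brownian motion $w$. Let $y_j=\bar x_j+\eta_j$, where the $\eta_j$ are i.i.d. $N(0,I)$ and independent of $w$. Then $\mathbb E\mathcal L(x,y)\le C/\sqrt{\log M}$.*

*Proof.* Put $\hat w_t^r=z_t^r/\epsilon_r$ and $\varsigma_r^2=1/(m_r\epsilon_r^2)$, so that $\varsigma_r^2\asymp m_r$. On each cell, $\hat w^r$ is the cell average of $w^r$ plus an independent $N(0,\varsigma_r^2)$ variable. Define the measures $\pi_t^r=\delta_{w_t^r}$ and $\hat\pi_t^r=N(\hat w_t^r,\varsigma_r^2)$ on the line. We have

$$\pi_t^1\otimes\pi_t^2-\hat\pi_t^1\otimes\hat\pi_t^2=(\pi_t^1-\hat\pi_t^1)\otimes\pi_t^2+\hat\pi_t^1\otimes(\pi_t^2-\hat\pi_t^2).$$

By symmetry it suffices to treat $\Pi_t\otimes(\pi_t^2-\hat\pi_t^2)$, where $\Pi$ is either $\pi^1$ or $\hat\pi^1$. Write $m=m_2$. Let $H_t$ be the distribution function of $\hat\pi_t^2$ minus that of $\pi_t^2$, and define the finite signed measure

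$$G(dx_1,dx_2)=\int_0^M\Pi_t(dx_1)H_t(x_2)\,dx_2\,dt.$$

If $f$ is smooth and $1$-Lipschitz, and $F(x)=f(\epsilon_1x_1,\epsilon_2x_2)$, integration by parts gives

$$\int_0^M\!\!\int F\,d\big(\Pi_t\otimes(\pi_t^2-\hat\pi_t^2)\big)\,dt=\int\partial_2F\,dG\le\epsilon_2|G|(\mathbb R^2).$$

Since $\epsilon_2\sqrt m\le K'$, it remains to prove

$$\mathbb E|G|(\mathbb R^2)\le CM\sqrt{m/\log M}. \tag{8}$$

*An $L^2$ bound.* Let $\phi_t$ and $\Phi_t$ be the Fourier transforms of $\Pi_t$ and $\pi_t^2-\hat\pi_t^2$. These two processes are independent, and

$$\hat G(u,v)=\int_0^M\phi_t(u)\frac{\Phi_t(v)}{iv}\,dt.$$

By Gaussianity, $\mathbb E\,\phi_t(u)\overline{\phi_s(u)}=e^{-u^2V/2}$ for some $V=V(s,t)$. If $\Pi=\pi^1$, then $V=|t-s|$. Otherwise $V\ge(|t-s|-2m_1)^++2\varsigma_1^2\ge\kappa|t-s|$. In both cases,

$$\int\big|\mathbb E\,\phi_t(u)\overline{\phi_s(u)}\big|\,du\le C|t-s|^{-1/2}. \tag{9}$$

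Next, $|\Phi_t(v)|\le\min\{2,|v|(|w_t^2-\hat w_t^2|+\varsigma_2)\}$. Hence $|\mathbb E\,\Phi_t(v)\overline{\Phi_s(v)}|\le C\min\{1,mv^2\}$ for all $s,t$.

Suppose now that $s\in[b,b+m)$ and $t\in[b',b'+m)$ lie in cells with $b<b'$. Split the Brownian increments at $b+m$ and $b'$. With $\theta=m/3+2\varsigma_2^2$, independence gives

$$\mathbb E\,\Phi_t(v)\overline{\Phi_s(v)}=e^{-v^2(b'-b-m)/2}\big(e^{-v^2(t-b')/2}-e^{-v^2\theta/2}\big)\big(e^{-v^2(b+m-s)/2}-e^{-v^2\theta/2}\big).$$

For $|t-s|\ge4m$ its modulus is at most $Cm^2v^4e^{-v^2|t-s|/4}$. The two bounds together yield

$$\int v^{-2}\big|\mathbb E\,\Phi_t(v)\overline{\Phi_s(v)}\big|\,dv\le C\sqrt m\,\min\{1,(m/|t-s|)^{3/2}\}. \tag{10}$$

Multiply (9) by (10) and integrate over $s$ and $t$:

$$\mathbb E\int|\hat G|^2\le CM\sqrt m\int_0^\infty t^{-1/2}\min\{1,(m/t)^{3/2}\}\,dt\le CMm.$$

By Plancherel's theorem, $G$ almost surely has a density in $L^2$, and $\mathbb E\|G\|_2^2\le CMm$.

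*Localization near the path.* Let $S$ be the neighbourhood of radius $M^{7/16}$ of $w([0,M])$. By scaling and (S), $\mathbb E\operatorname{area}(S)\le CM/\log M$. The Cauchy–Schwarz inequality gives

$$\mathbb E|G|(S)\le CM\sqrt{m/\log M}.$$

Outside $S$ we have $|x-w_t|\ge M^{7/16}$ for every $t$, so

$$|G|(S^c)\le M^{-7/16}\int_0^M\!\!\iint\big(|x_1-w_t^1|+|x_2-w_t^2|\big)\,\Pi_t(dx_1)|H_t(x_2)|\,dx_2\,dt.$$

For $p=1,2$,

$$\int|x-w_t^2|^{p-1}|H_t(x)|\,dx=\frac1p\int|x-w_t^2|^p\,\hat\pi_t^2(dx),$$

which has expectation at most $Cm^{p/2}$. By independence of the coordinates,

$$\mathbb E|G|(S^c)\le CM^{9/16}\sqrt m\,(\sqrt{m_1}+\sqrt m)\le CM^{15/16}\sqrt m.$$

This proves (8). ∎

We now turn to the main results.

**Proof of Theorem 1.** *Upper bound.* Let $D=\lceil(\log n)/16\rceil$ and $0\le u,v\le D$. In $\xi_i^n$, replace the two returns by $\sigma_{(i-1)/n}^X\Delta_i^nW^X$ and $\sigma_{(i-1)/n}^Y\Delta_{i+1}^nW^Y$. By (3), this costs at most $C\sqrt D\,n^{-1/4}$ in $L^1$. The new summand has conditional mean $\exp(-\langle(u,v),c_{(i-1)/n}\rangle)$, and the centred summands of each parity are bounded martingale differences. With (2), we obtain

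$$\mathbb E|V_n(u,v)-L(u,v)|\le CDn^{-1/4},$$

and the same bound for $U_n$.

Choose measurably a probability measure $\tilde\mu$ on $[1/K,K]^2$ whose Laplace transform $\tilde L$ minimizes $\sum_{u,v=0}^D|\tilde L(u,v)-V_n(u,v)|$. Then

$$\mathbb E\sum_{u,v=0}^D|\tilde L(u,v)-L(u,v)|\le CD^3n^{-1/4}.$$

A $1$-Lipschitz function on $[1/K,K]^2$ vanishing at $(1,1)$ is a bounded $C$-Lipschitz function of $(e^{-x},e^{-y})$, and it extends as such to $[-1,1]^2$. By Jackson's theorem, it is within $C/D$ of a polynomial of degree at most $D$ in each variable.

A polynomial of degree at most $D$ bounded by one on $[-1,1]$ has $j$th coefficient at most $D^j/j!\le e^D$ in modulus. Applying this in each variable bounds our coefficients by $Ce^{2D}$. Therefore

$$\mathbb E\mathcal W(\tilde\mu,\mu)\le C/D+Ce^{2D}D^3n^{-1/4}\le C/\log n.$$

*Lower bound.* Now let $D=\lceil2\log_2n\rceil$. Consider two models, indexed by $\iota=0,1$, with independent $W^X,W^Y$, with $A^Z=0$ and $c^Y\equiv1$, and with

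$$c_t^X=1+\tfrac18\cos(2\pi\vartheta_\iota(t)),\qquad \vartheta_\iota(t)=t+\iota\,\frac{\sin(2\pi Dt)}{2\pi D}.$$

Both paths are $(\pi/2)$-Lipschitz, so both models belong to $\mathcal P$. Note that $\vartheta_\iota(t+1/D)=\vartheta_\iota(t)+1/D$.

Let $T_D$ be the Chebyshev polynomial. The function $f(x)=(1-x^2)T_D(x)$ is $(D+2)$-Lipschitz on $[-1,1]$. Averaging over the shifts $t\mapsto t+l/D$ gives

$$\int_0^1f(\cos2\pi\vartheta_\iota(t))\,dt=\frac12\int_0^1\cos(2\pi D\vartheta_\iota(t))\,dt=-\frac\iota{4\pi}\int_0^{2\pi}\sin u\,\sin(\sin u)\,du.$$

The last integral is positive. Hence the two targets are at distance at least $\kappa/D$. By the two-point method, it suffices to show that the two laws of $(U_n,V_n)$ have total variation distance $o(1)$.

Let $J$ be the largest even integer with $JD\le n-1$. Replace the variance of $\sqrt n\Delta_i^nX$ by $c^X_{\min\{1,i/(JD)\}}$. Each variance changes by $O(D/n)$, so by Pinsker's inequality the law of the data changes by $O(D/\sqrt n)$ in total variation. After this change, the indices $i>JD$ have the same law in both models.

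The other indices form $J$ groups $\{i+lJ:0\le l<D\}$, $1\le i\le J$. In such a group the variances are $1+\theta_l/8$, where

$$\theta_l=\cos\big(2\pi\vartheta_\iota(i/(JD))+2\pi l/D\big).$$

The power sums $\sum_l\theta_l^p$ with $p<D$ do not depend on the phase, and so they do not depend on $\iota$.

The indices in a group have the same parity. Thus $(U_n,V_n)$ is unchanged if the pairs $(\Delta_i^nX,\Delta_{i+1}^nY)$ are permuted uniformly and independently within each group. After this permutation, the returns of $Y$ are still i.i.d. and independent of those of $X$. The normalized returns of $X$ in a group have density $p_{1/8}$, where

$$p_z(x)=\frac1{D!}\sum_\varpi\prod_l\varphi_{1+z\theta_{\varpi(l)}}(x_l),\qquad \varphi_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)},$$

and the sum is over permutations.

Expand $p_z=\sum_jA_jz^j$ for complex $|z|<1$. The coefficient $A_j(x)$ is a symmetric polynomial of degree $j$ in $\theta$. By Newton's identities, it is the same in both models when $j<D$.

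For $|v-1|\le1/2$ we have $\int|\varphi_v|=(|v|/\operatorname{Re}v)^{1/2}\le2$. Cauchy's formula on $|z|=1/2$ therefore gives $\int|A_j|\le2^{D+j}$. The two group densities differ in $L^1$ by at most

$$2\sum_{j\ge D}2^{D+j}8^{-j}\le3\cdot2^{-D}\le3n^{-2}.$$

Summing over the at most $n$ independent groups completes the proof. ∎

**Proof of Theorem 2.** Fix a window starting at $s=j_0h$, and let $\mathcal L_s$ be the loss $\mathcal L$ evaluated at $(\ell_{s+th})_{t\le M}$ and $(y_{j_0+j})_{j\le M}$. We reduce it to Lemma 3 by three replacements, each controlled by (7).

First subtract $\ell_s$, and replace the arguments by $(x,\bar x+\chi)$ with $x=\Gamma_s\beta$. By Lemma 1, the expected cost is at most $CMn^{-\alpha/2}$.

Next condition on $\mathcal F_s$, which fixes $O,m_r,\hat\Gamma,\Gamma_s$ and the law of (4). Apply (GZ) to the $Mk$ vectors (4) in the window, and divide the partial sums by $\sqrt k$. Fill in the paths between grid points with Brownian bridges; at each fixed time this adds at most $Ck^{-1/2}$ in $L^1$. The coupling shows that $\chi$ may be replaced by i.i.d. $N(0,I)$ vectors $\eta_j$ independent of $\beta$. The conditional expectation changes by at most $C(M/k)^{1/4}$, uniformly in the conditioning values.

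Finally, $\Gamma_s\beta$ has the conditional law of $a_s^{1/2}w$, where $w$ is a standard planar Brownian motion. Replacing it by $\hat\Gamma w$ costs at most $C\sqrt M\,|\hat\Gamma-a_s^{1/2}|$. By Lemma 2, this has expectation at most $CM^{-1/4}$.

Rotation by $O^\top$ preserves the laws of $w$ and $\eta$, and puts us in the setting of Lemma 3. All three costs are $O(M^{-1/4})$, so

$$\mathbb E\mathcal L_s\le C/\sqrt{\log M}.$$

The windows cover $[0,1]$ except for a set of length at most $(2Q+M)h$. Since $\mathcal W$ is jointly convex and $\operatorname{Lip}(\Psi)\le C\tau$,

$$\mathbb E\mathcal W(\hat\mu_n,\mu)\le\frac{C\tau}{\sqrt{\log M}}+CM^4n^{-1/2}.$$

The result follows from $\log M\asymp\log n$ and $M^4\le n^{1/30}$. ∎

**Proof of Theorems 3 and 4.** We prove the lower bounds together, under $\mathbb P_*$ with $d\ge2$, by a variant of the method of Assouad (1983). Put $\varrho=\sqrt h$. Let $\Theta=\log n$ if $d=2$, and $\Theta=1$ if $d\ge3$.

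*Hidden signs.* On block $j$, write the first coordinate of $w$ as its linear interpolant plus a bridge $b_j$. Let $w^\circ$ be $w$ with this bridge removed. For $x$ in the grid $\mathcal G=10\varrho\mathbb Z^d\cap[-1,1]^d$, let $\mathcal J_x$ be the set of blocks contained in $[1/2,1]$ that satisfy $|w_{(j-1)h}-x|_\infty\le\varrho$ and

$$\sup|w^\circ-w_{(j-1)h}|_\infty\le\varrho,\qquad \sup|b_j|\le\varrho,\qquad v_j:=\Big|\int b_j\Big|\ge h\varrho/4. \tag{11}$$

The suprema and the integral are over the block. The event (11) is independent of the past. By scaling, it has a positive probability that does not depend on $n$.

The sets $\mathcal J_x$ are disjoint. Bounds on the Gaussian transition density show that $N_x=|\mathcal J_x|$ satisfies

$$\mathbb EN_x\ge\kappa\varrho^{d-2},\qquad \mathbb EN_x^2\le C\varrho^{d-2}\Big(1+\sum_{1\le l\le1/h}l^{-d/2}\Big)\le C\varrho^{d-2}\Theta. \tag{12}$$

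For $j\in\bigcup_x\mathcal J_x$, let $\varepsilon_j$ be the sign of $\int b_j$. Let $w^+$ be the path obtained by replacing each of these $b_j$ by $\varepsilon_jb_j$. The sets $\mathcal J_x$ and the corresponding $v_j$ are functions of $w^+$. Given $w^+$, the signs are independent and uniform.

Given $w$, the returns are independent centred Gaussians, and each sign affects only its own block. Hence the signs remain independent given $\mathcal H=\sigma(w^+,\text{data})$.

Let $p_\pm$ be the two possible densities of the returns in block $j$, given $w^+$. They differ in $2k$ variances, each by a relative amount $O(\varrho)$. Since $k\varrho^2\le1/2$,

$$\mathbb E[\operatorname{Var}(\varepsilon_j\mid\mathcal H)\mid w^+]=\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2\ge(1-C\varrho^2)^{2k}\ge\kappa. \tag{13}$$

Draw a conditionally independent copy $w'$ of $w$ given $\mathcal H$, with associated $\varepsilon_j'$, $c'$ and $\mu'$. The pairs $(\text{data},w)$ and $(\text{data},w')$ have the same law.

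*Test functions.* Fix a Lipschitz function $f$ that vanishes outside $(-5,5)^d$ and equals the first coordinate on $[-3,3]^d$. Put $f_x(z)=\varrho f((z-x)/\varrho)$. On a block in $\mathcal J_x$, both paths stay within $3\varrho$ of $x$ in the maximum norm. Therefore

$$S_x:=\int_0^1\big(f_x(w_t)-f_x(w_t')\big)\,dt=\sum_{j\in\mathcal J_x}(\varepsilon_j-\varepsilon_j')v_j.$$

The function $\sum_x\operatorname{sign}(S_x)f_x$ is $C$-Lipschitz and supported in $[-2,2]^d$, where the coordinatewise map $2+\tanh$ is bi-Lipschitz. It follows that

$$S:=\sum_x|S_x|\le C\,\mathcal W(\mu,\mu').$$

Given $\mathcal H$, the summands of $S_x$ are independent, symmetric and bounded by $2\varrho^3$. With (11) and (13), this gives

$$\mathbb ES_x^2\ge\kappa\varrho^6\,\mathbb EN_x,\qquad \mathbb ES_x^4\le C\varrho^{12}\,\mathbb EN_x^2.$$

By Hölder's inequality, (12) and $|\mathcal G|\asymp\varrho^{-d}$,

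$$\mathbb ES\ge\sum_x\frac{(\mathbb ES_x^2)^{3/2}}{(\mathbb ES_x^4)^{1/2}}\ge\frac{\kappa\varrho}{\sqrt\Theta}.$$

Let $N^*$ be the number of $x$ with $N_x>0$. Then $\mathbb EN^*\le C\varrho^{-2}/\Theta$. For $d\ge3$ this holds because $N^*\le1/h$. For $d=2$ it follows from (S), because the disjoint squares $x+[-\varrho,\varrho]^2$ with $N_x>0$ lie within $3\varrho$ of the path.

Since $S^2\le N^*\sum_xS_x^2$ and $\mathbb E[\sum_xS_x^2\mid w^+]\le C\varrho^4$, we get $\mathbb ES^2\le C\varrho^2/\Theta$. The Paley–Zygmund inequality now yields

$$\mathbb P_*\big(\mathcal W(\mu,\mu')\ge\kappa\varrho/\sqrt\Theta\big)\ge\kappa.$$

For any estimator, $\mathcal W(\mu,\mu')\le\mathcal W(\tilde\mu,\mu)+\mathcal W(\tilde\mu,\mu')$, and the two terms on the right have the same law. This proves the lower bounds for $\mu$.

The bound for the path follows by the same triangle inequality, since (11)–(13) give

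$$\mathbb E\int_0^1|c_t-c_t'|\,dt\ge\kappa\,\mathbb E\sum_x\sum_{j\in\mathcal J_x}|\varepsilon_j-\varepsilon_j'|v_j\ge\kappa\varrho.$$

*Upper bound for $d\ge3$.* Compute each coordinate of $y_j$ from the odd returns of the corresponding asset. The proof of Lemma 1 treats one asset at a time. With $N=1$ it gives $\mathbb E|\Psi(y_j)-c_t|\le C\tau$ for $t$ in block $j$. The empirical distribution of the $\Psi(y_j)$ therefore has risk at most $C(\tau+h)$. ∎

**Proof of Proposition 1.** Consider the constant models $c\equiv(1,1)$ and $c\equiv(1+l^{-1/2},1)$, with independent Brownian prices. The Hellinger affinity between their laws for $l$ returns is bounded below. Hence, for each $j$, the two risks $\mathbb E|\tilde c_j-c|$ sum to at least $\kappa l^{-1/2}$. In these models $\mathcal W(\tilde\mu,\mu)=\sum_j\pi_j|\tilde c_j-c|$, so the worst-case risk is at least $\kappa l^{-1/2}$.

Under $\mathbb P_*$, let $\mu_0$ be the part of $\mu$ coming from times with $w_t\in[-1,1]^2$. Its expected mass is a constant $p_0>0$. Partition the plane into squares $\square$ of side $r\le1$. Then

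$$\mathbb E\sum_\square\mu_0(\square)^2\le\int_0^1\!\!\int_0^1\mathbb P_*(|w_t-w_s|\le Cr)\,ds\,dt\le Cr^2\log(e/r).$$

The $r$-neighbourhood $E$ of the $J$ atoms of $\tilde\mu$ meets at most $16J$ squares. By the Cauchy–Schwarz inequality,

$$\mathbb E\mu_0(E)\le C\sqrt{Jr^2\log(e/r)}.$$

This is at most $p_0/2$ for $r=\kappa(J\log n)^{-1/2}$ with $\kappa$ small. Since $\mathcal W(\tilde\mu,\mu)\ge r\mu_0(E^c)$, the worst-case risk is also at least $\kappa\sqrt{l/(n\log n)}$. The geometric mean of the two lower bounds gives the claim. ∎
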